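# Pareto fronts from fewer samples than dimensions: What can the data reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Pareto-optimal model in dimension $d$ can take order $d$ samples, even when each objective has a known sparse solution. We determine what smaller samples reveal about the trade-off. Suppose that objective $k$ comes with $d^{1-\delta_k}$ sub-Gaussian samples. We show that, in the worst case, they determine only a finite list of moments, indexed by the trees whose vertex costs $\delta_k$ sum to less than one. For generic $\delta_k$, this gives the exact limiting minimax risk of every bounded, uniformly continuous, basis-free functional of the distributions, including Pareto fronts and hypervolumes of non-convex problems. We also identify the best accuracy that any sublinear sample can give for a Pareto front. In sparse multi-distribution regression with condition number $\kappa$, the limiting minimax error for the trade-off with weights $\lambda_k$ is of order $e^{-\tau}$, where $\sum_k\lambda_k\cosh(\tau\delta_k)=(\kappa+1)/(\kappa-1)$.

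## 1 INTRODUCTION

A model that serves several populations or criteria usually cannot be best for all of them. Two objects describe the resulting trade-off. The *Pareto set* contains the models that cannot be improved in one objective without a loss in another. The *Pareto front* lists their objective values. One consults the front to decide whether an acceptable compromise exists, and whether more data is worth collecting.

Wegel et al. (2025a) showed that the Pareto set is expensive in high dimensions. In their sparse regression model, each objective can be solved with about $s\log d$ labels. Yet a compromise between two objectives takes order $d$ covariate vectors, even if both individual solutions are known (their Proposition 5). Later guarantees also use an amount of unlabeled data that scales with the complexity of the joint model class (Wegel et al., 2025b). These results leave open what smaller samples are good for. Wegel et al. (2025a) ask both for a general lower-bound method and for a better understanding of unlabeled data.

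Smaller samples do carry information. For a single regression, Kong and Valiant (2018) estimate the optimal squared loss from $o(d)$ observations. Their analysis is tailored to that functional. A multi-objective problem has several distributions, each with its own sample size, and its objectives need not be quadratic or convex. We therefore ask:

> *Which features of a trade-off can be determined from fewer samples than dimensions, and how much does the data of each objective contribute?*

Our contributions are the following.

- We find the limiting minimax risk, including its constant, for all basis-free functionals that are bounded and uniformly continuous (Theorem 1). One list of *tree moments* is optimal for all of them. The lower bound holds for arbitrary estimators and needs no identifiability assumption (Theorem 2).
- We show that all tree moments together determine one projection of the problem, its *core*. The best accuracy for a Pareto front from $o(d)$ samples is half the largest distance between the fronts of a problem and of its core (Theorem 3).
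- In the regression model of Wegel et al. (2025a), we determine up to constants how the unlabeled sample sizes of the objectives combine (Theorem 4).

## 2 SETTING AND NOTATION

Fix the number of objectives $K$, a finite label set $\mathcal Y$ and a constant $B\ge1$. A *problem* is a tuple $\mathbf P=(P^1,\dots,P^K)$ of laws of $(X,Y)$ on $\mathbb R^d\times\mathcal Y$. We write $\mathbb E_k$ for expectation under $P^k$. Let $\mathcal P_d$ contain the problems with sub-Gaussian covariates:

$$(\mathbb E_k|\langle X,u\rangle|^p)^{1/p}\le B\sqrt p\,\|u\|_2\qquad\text{for all }k,\ u\text{ and }p\ge2.\tag{1}$$

Let $\mathcal P=\bigcup_d\mathcal P_d$. We assume nothing else about the covariates or the labels.

### 2.1 Basis-free functionals

For two problems of the same dimension, let

$$\rho(\mathbf P,\mathbf Q)=\max_k\ \inf\Big\{\sup_{\|u\|_2\le1}\mathbb E|\langle X-X',u\rangle|+\Pr(Y\ne Y')\Big\},$$

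where the infimum is over couplings of $P^k$ and $Q^k$.

**Definition 1.** Let $\Phi$ map each problem in $\mathcal P$ to a real function on a fixed index set. We call $\Phi$ *admissible* if:

1. $\sup_{\mathbf P}\|\Phi(\mathbf P)\|_\infty<\infty$;
2. $\Phi$ is unchanged when one linear isometry $\mathbb R^d\to\mathbb R^{d'}$ is applied to the covariates of all objectives;
3. $\Phi$ is uniformly continuous in $\rho$, with a modulus that does not depend on $d$.

**Example 1 (Pareto fronts).** Fix $q$ and a family of link functions $\varphi$ on $\mathbb R^q$. Consider the models and objectives

$$f(x)=\varphi(\langle\vartheta_1,x\rangle,\dots,\langle\vartheta_q,x\rangle),\quad\|\vartheta_j\|_2\le1,\qquad\mathcal L_k(f)=\mathbb E_k\,\ell_k(f(X),Y).$$

Assume that the maps $z\mapsto\ell_k(\varphi(z),y)$ are non-negative, uniformly Lipschitz, and uniformly bounded at $z=0$. This covers linear predictors and neural networks of fixed size with bounded weights. No convexity is required.

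All objective values lie in some interval $[0,R]$. We encode the Pareto front by

$$\Phi_{\rm front}(\mathbf P)(v)=\inf_f\max_k\,(\mathcal L_k(f)-v_k),\qquad v\in[0,R]^K.$$

The sup-distance between two such functions is the infimum of all $\varepsilon$ such that every loss vector attainable in either problem is dominated, up to $\varepsilon$, by one attainable in the other. Each $\mathcal L_k(f)$ changes by $O(\rho+\sqrt\rho)$ between two problems, so $\Phi_{\rm front}$ is admissible. So are the hypervolume and the optimal values of linear and Chebyshev scalarizations.

Our second example is a structured model with real labels, which we treat separately in Section 4.3.

**Example 2 (Sparse linear regression; Wegel et al., 2025a).** Under $P^k$, let $X\sim\mathcal N(0,\Sigma_k)$ and $Y=\langle X,\beta_k\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ of known variance. The unknown parameters satisfy

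$$\|\beta_k\|_0\le s,\qquad\|\beta_k\|_2\le1,\qquad(1-\gamma)I\preceq\Sigma_k\preceq(1+\gamma)I,$$

where $s\ge1$ and $\gamma\in(0,1)$. The condition number is at most $\kappa=(1+\gamma)/(1-\gamma)$. For weights $\boldsymbol\lambda$ in the simplex, the supporting hyperplane of the front is given by

$$V_{\boldsymbol\lambda}=\min_{\vartheta\in\mathbb R^d}\sum_k\lambda_k\,\mathbb E_k(\langle X,\vartheta\rangle-Y)^2.$$

### 2.2 Sublinear samples

We observe $N_k$ independent samples from each $P^k$. Unless stated otherwise, $d\to\infty$ and

$$N_k=d^{\,1-\delta_k+o(1)}\quad\text{for fixed }\delta_k\in(0,1).\tag{2}$$

The minimax risk is

$$\mathfrak M_d(\Phi)=\inf_{\widehat\Phi}\sup_{\mathbf P\in\mathcal P_d}\mathbb E\|\widehat\Phi-\Phi(\mathbf P)\|_\infty.$$

In the general theory, every sample has a label. If the conditional laws of $Y$ are known, unlabeled samples serve equally well, because their labels can be simulated.

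## 3 A UNIVERSAL ESTIMATOR

### 3.1 Tree moments

Let $T$ be a finite tree in which each vertex $v$ has a color $k(v)\in[K]$ and a label $y(v)\in\mathcal Y$. Draw $(X_v,Y_v)\sim P^{k(v)}$ independently. The *moment* and the *cost* of $T$ are

$$t_T(\mathbf P)=\mathbb E\Big[\prod_v\mathbf 1\{Y_v=y(v)\}\prod_{\text{edges }uv}\langle X_u,X_v\rangle\Big],\qquad w(T)=\sum_v\delta_{k(v)}.$$

Single vertices give label probabilities. Single edges give weighted inner products of class means. We call $T$ *visible* if $w(T)<1$. There are finitely many visible trees.

Tree moments can be computed recursively. If the root of $T$ has color $k$, label $y$ and subtrees $T_1,\dots,T_j$, define the *tree vector*

$$g_T=\mathbb E_k\Big[\mathbf 1\{Y=y\}\,X\prod_{i\le j}\langle X,g_{T_i}\rangle\Big].\tag{3}$$

Omitting the factor $X$ at the root gives $t_T$. Let $\widehat t_T$ be obtained by replacing each expectation in this recursion with a sample mean. Vertex $v$ uses its own batch of $\lfloor N_{k(v)}/|T|\rfloor$ samples.

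**Proposition 1.** *The estimator $\widehat t_T$ is unbiased, and $\operatorname{Var}\widehat t_T\le d^{\,w(T)-1+o(1)}$ uniformly over $\mathcal P_d$. This remains true if label indicators are omitted, or if a bounded number of factors $\langle X_v,b\rangle$ with fixed $\|b\|_2\le1$ are inserted.*

The proof is in Appendix A.1. The estimated tree vectors can have enormous Euclidean error. They are nevertheless accurate in each fixed direction, and the recursion preserves this property.

### 3.2 From moments to functionals

**Definition 2.** The estimator $\widehat\Phi$ has two stages.

*Stage 1: Moments.* Compute $\widehat t_T$ for every visible tree, rounded to a multiple of $1/d$.

*Stage 2: Midpoint.* Collect all $\mathbf Q\in\mathcal P$ whose visible moments are within $1/\log d$ of these estimates. Return the pointwise midpoint of $\sup_{\mathbf Q}\Phi(\mathbf Q)$ and $\inf_{\mathbf Q}\Phi(\mathbf Q)$, or zero if there is no such $\mathbf Q$.

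Stage 1 does not depend on $\Phi$ and takes time linear in the size of the data. We make no computational claim about Stage 2.

## 4 THEORETICAL GUARANTEES

### 4.1 Main results

The uncertainty that remains once the visible moments are known is

$$\Delta_\Phi(\boldsymbol\delta)=\sup\big\{\|\Phi(\mathbf P)-\Phi(\mathbf Q)\|_\infty:\ \mathbf P,\mathbf Q\in\mathcal P,\ t_T(\mathbf P)=t_T(\mathbf Q)\text{ for all visible }T\big\}.$$

Call $\boldsymbol\delta$ *generic* if no non-negative integer combination of its entries equals one.

**Theorem 1 (Exact minimax risk).** *For every admissible $\Phi$ and every generic $\boldsymbol\delta$,*

$$\lim_{d\to\infty}\mathfrak M_d(\Phi)=\tfrac12\,\Delta_\Phi(\boldsymbol\delta).$$

*The estimator of Definition 2 attains this limit.*

We prove this in Appendix A.3. The limiting risk is thus a step function of $\boldsymbol\delta$, and its possible jumps are the same for all functionals. With equal sample sizes, they lie at $d^{1/2},d^{2/3},d^{3/4},\dots$. For instance, going from $d^{0.51}$ to $d^{0.66}$ samples does not improve the limiting risk of any admissible functional. With unequal sample sizes there are also joint thresholds, such as $N_1N_2=d$ and $N_1^2N_2=d^2$.

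The lower bound rests on the following result. It places a fixed low-dimensional problem in a random subspace and adds noise, which may be arbitrarily weak. The variable $W$ holds whatever is observed directly, such as labels or the support coordinates of a sparse predictor.

**Theorem 2 (Matching trees implies indistinguishability).** *Under each of two hypotheses and for each $k$, fix a law of $(Z,W)$ with $Z\in\mathbb R^r$ sub-Gaussian. Suppose that the laws of $W$ agree under the two hypotheses. Suppose also that, for every colored tree with $w(T)\le1$, the functions*

$$\mathbb E\Big[\prod_{\text{edges }uv}\langle Z_u,Z_v\rangle\ \Big|\ (W_v)_v\Big]$$

*agree almost surely, where the $(Z_v,W_v)$ are independent draws from the laws of color $k(v)$.*

*Fix $\sigma_0>0$, and let $U\in\mathbb R^{d\times r}$ be unobserved with independent standard normal entries. For each $k$, observe $N_k$ pairs*

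$$\big(W_i,\ UZ_i/\sqrt d+\sigma_0G_i\big),\qquad G_i\sim\mathcal N(0,I_d),$$

*where the $(Z_i,W_i)$, the $G_i$ and $U$ are independent. Then the total variation distance between the two laws of the data tends to zero.*

The proof is in Appendix A.2. We compare the data with an experiment that reveals a randomly rounded sign for each entry of the data matrix with probability about $1/d$. The revealed entries form a sparse random graph. With high probability its components are trees of cost at most one, and on such trees the two hypotheses agree.

### 4.2 The limit of sublinear data

As the sample sizes approach $d$, every tree becomes visible. We now describe what all trees determine together. Write $\Pi_H$ for the orthogonal projection onto $H$.

**Definition 3.** A subspace $H$ is *stable* for $\mathbf P$ if $\mathbb E_k[X-\Pi_HX\mid\Pi_HX,Y]=0$ for all $k$.

**Proposition 2.** *The span $H^\circ$ of all tree vectors is the smallest stable subspace. Define the* core *$\mathbf P^\circ$ as the tuple of laws of $(\Pi_{H^\circ}X,Y)$. Two problems have the same moments for all trees if and only if their cores are isometric.*

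For Pareto fronts, the core also describes the reach of every sublinear sample size, including sizes such as $d/\log\log d$ that (2) does not cover.

**Theorem 3.** *In Example 1, let $\Gamma=\sup_{\mathbf P\in\mathcal P}\|\Phi_{\rm front}(\mathbf P)-\Phi_{\rm front}(\mathbf P^\circ)\|_\infty$.*

1. *If $\max_kN_k=o(d)$, then $\liminf_d\mathfrak M_d(\Phi_{\rm front})\ge\Gamma/2$.*
2. *For every $\varepsilon>0$ there is $c>0$ such that $\min_kN_k\ge d^{1-c}$ implies $\limsup_d\mathfrak M_d(\Phi_{\rm front})\le\Gamma/2+\varepsilon$.*

Appendices A.4 and A.5 contain the proofs. Theorem 3 exhibits a gap in sample complexity. Any error above $\Gamma/2$ is attainable with a polynomial saving, while any error below $\Gamma/2$ requires $\Omega(d)$ samples. At no other accuracy than $\Gamma/2$ can the sample complexity be of order $d/\log d$.

For linear predictors with convex losses, Jensen's inequality shows that projecting $\vartheta$ onto $H^\circ$ increases no objective, so $\Gamma=0$. Nonlinear models behave differently. Let $Y$ be uniform on $\{0,1\}$, and let $X$ be $Y$ times an independent random sign. Then $H^\circ=\{0\}$, although a network computing $|x|$ predicts perfectly. Hence $\Gamma>0$ for such networks under the absolute loss.

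### 4.3 Application to Example 2

We now return to the semi-supervised setting. Objective $k$ has $N_k$ unlabeled samples as in (2), and $n_k\le N_k$ labeled samples with $n_k/(s\log d)\to\infty$. Each objective alone can then be solved consistently. Let $\mathfrak M_{d,\boldsymbol\lambda}$ be the minimax expected absolute error for $V_{\boldsymbol\lambda}$.

**Theorem 4.** *Let $K\ge2$, order the objectives so that $\delta_1=\max_k\delta_k$, and suppose $0<\lambda_1<1$. Let $\tau>0$ solve*

$$\sum_{k=1}^K\lambda_k\cosh(\tau\delta_k)=\frac1\gamma=\frac{\kappa+1}{\kappa-1}.\tag{4}$$

*There are $c,C>0$, depending only on $\gamma$ and $\lambda_1$, such that*

$$c\,e^{-\tau}\le\liminf_d\mathfrak M_{d,\boldsymbol\lambda}\le\limsup_d\mathfrak M_{d,\boldsymbol\lambda}\le C\,e^{-\tau}.$$

*The lower bound holds even if all $\beta_k$ are known and $1$-sparse. The upper bound is attained by the Lasso followed by a fixed linear combination of estimated path moments.*

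The proof is in Appendix A.6. Equation (4) gives the rate at which data from one objective substitutes for data from another.

- If all $\delta_k$ equal $\delta$, the error is of order $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/\delta}$.
- As $\kappa\to\infty$, we have $\tau\sim2\,(\kappa\sum_k\lambda_k\delta_k^2)^{-1/2}$. The $\delta_k$ then enter through their weighted root mean square.
- Proposition 5 of Wegel et al. (2025a) has $\gamma=1/2$ and $\boldsymbol\lambda=(1/2,1/2)$. Equal sample sizes give error of order $(2-\sqrt3)^{1/\delta_1}$. Letting $\delta_2\to0$ improves this only to $(3-\sqrt8)^{1/\delta_1}$.

## 5 RELATED WORK

**Multi-objective learning.** Wegel et al. (2025a,b) and Cheng et al. (2026) study how unlabeled data helps to *attain* trade-offs. We study what can be inferred when there is too little data to attain them. The off-diagonal coupling in the proof of Theorem 4 adapts the covariance perturbation of Wegel et al. (2025a).

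**Estimation without learning.** Dicker (2014) and Verzelen and Gassiat (2018) estimate explained variance with known covariance from about $\sqrt d$ samples. The closest work is Kong and Valiant (2018). For one regression with unknown, well-conditioned covariance, they give upper and lower bounds of the form $d^{1-1/\log(1/\varepsilon)}$. They also treat a Gaussian logistic model, and ask about general losses and model classes. Estimating path moments and combining them by polynomial approximation is their method. Our additions are the optimality of trees for all admissible functionals, the exact limiting risk, and the law (4) for several distributions. Spectrum estimation (Kong and Valiant, 2017) uses cycles. It falls outside Definition 1 because the spectral distribution is normalized by $d$.

**Invariant properties.** For permutation-invariant properties of discrete distributions, moment matching gives general lower bounds (Raskhodnikova et al., 2009), and a canonical tester is near-optimal (Valiant, 2011). Theorem 1 is a Euclidean counterpart, with trees in the role of collision probabilities. In the discrete setting, savings of exactly a logarithmic factor are common (Valiant and Valiant, 2011), in contrast to Theorem 3. Fanizza et al. (2026) use moment matching for unitarily invariant properties of quantum states.

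**Proof techniques.** The comparison with an erasure experiment is the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). We combine it with randomized rounding, so that the erased data depends only on tree moments. Trees also govern low-degree estimators (Montanari and Wein, 2022), whereas Theorem 2 places no restriction on the estimator. Proposition 2 parallels the link between tree counts and fractional isomorphism (Dvořák, 2010; Grebík and Rocha, 2022), and the core is an iterated form of the inverse regression subspace of Li (1991). The lower bound in Theorem 3 uses the standard truncated second-moment method (see Perry et al., 2018).

## 6 CONCLUSIONS & FUTURE WORK

With polynomially fewer samples than dimensions, worst-case inference about a basis-free feature of a trade-off reduces to a finite moment problem. The sample sizes only decide which trees enter that problem.

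Our results are limits for fixed $K$. We do not give convergence rates in $d$ or the exact risk at non-generic $\boldsymbol\delta$, and we do not cover heavy-tailed covariates. Evaluating $\Delta_\Phi$ for a given functional is a separate deterministic problem. Finding efficient versions of Stage 2 beyond Section 4.3 is a natural next step.

## A DEFERRED PROOFS

### A.1 Proof of Proposition 1

Unbiasedness follows from multilinearity and the independence of the batches.

Call a random vector $\widehat g$ *$a$-accurate* if $\|\mathbb E\widehat g\|_2^2\le a$ and $\operatorname{Cov}\widehat g\preceq(a/d)I$. Then $\mathbb E\|\widehat g\|_2^2\le2a$. A fixed vector in the unit ball is $1$-accurate.

Let $\widehat g_1,\dots,\widehat g_j$ be independent, with $\widehat g_l$ being $a_l$-accurate. Take $n\le d$ fresh samples and a function $|c|\le1$, and set

$$\widehat g=\frac1n\sum_{i\le n}c(Y_i)X_i\prod_l\langle X_i,\widehat g_l\rangle.$$

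Fix a unit vector $u$ and condition on the $\widehat g_l$. By (1) and Hölder's inequality, the conditional variance of $\langle\widehat g,u\rangle$ is at most $Cn^{-1}\prod_l\|\widehat g_l\|_2^2$. Its conditional mean is a multilinear form in the $\widehat g_l$ of norm at most $C$. By the Efron–Stein inequality, this form has variance at most $C\sum_l(a_l/d)\prod_{l'\ne l}2a_{l'}$. Hence

$$\operatorname{Var}\langle\widehat g,u\rangle\le\frac{C'}n\prod_la_l,$$

and $\widehat g$ is $C''(d/n)\prod_la_l$-accurate. The same variance bound holds for the scalar obtained by omitting the factor $X_i$. Induction from the leaves gives

$$\operatorname{Var}\widehat t_T\le\frac{C_{T,B}}d\prod_v\frac d{N_{k(v)}}=d^{\,w(T)-1+o(1)}.\qquad\square$$

### A.2 Proof of Theorem 2

By rescaling $Z$, assume $\sigma_0=1$. Put $n=\sum_kN_k$, $b=\log^2d$ and $h=b/\sqrt d$. Then $ndh^4\to0$.

Entry $(i,a)$ of the data matrix is $S_{ia}/\sqrt d+G_{ia}$, where $S_{ia}=\langle U_a,Z_i\rangle$ and $U_a$ is row $a$ of $U$. Let $\bar S_{ia}$ be $S_{ia}$ clipped to $[-b,b]$. Since $S_{ia}$ is sub-exponential, $\Pr(\bar S_{ia}\ne S_{ia})$ decays faster than any power of $d$. So we may replace $S$ by $\bar S$ at a cost of $o(1)$ in total variation.

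**Step 1: Rounding.** Given $(Z,W,U)$, draw independent signs $\epsilon_{ia}$ with means $\bar S_{ia}/b$. Set $X'_{ia}=h\epsilon_{ia}+G_{ia}$, and write $x=\bar S_{ia}/\sqrt d$.

Bound the Kullback–Leibler divergence by $\log(1+\chi^2)$. The conditional divergence of $X'_{ia}$ from $\mathcal N(x,1)$ is then at most

$$\log\mathbb E\exp\big((h\epsilon-x)(h\epsilon'-x)\big)\le8h^4,$$

where $\epsilon,\epsilon'$ are independent copies of $\epsilon_{ia}$. The inequality is Hoeffding's lemma, since the exponent is centered and bounded by $4h^2$. The total divergence is at most $8ndh^4\to0$. By Pinsker's inequality, it suffices to treat the data $(W,X')$.

**Step 2: Erasures.** Let $J$ be a uniform bit that selects the hypothesis. Let $E_{ia}$ equal $\epsilon_{ia}$ with probability $h^2$ and be erased otherwise, independently of everything else. We claim that

$$I(J;W,X')\le I(J;W,E).\tag{5}$$

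This is the comparison of Polyanskiy and Wu (2020), and we include its proof.

Let $f_\pm$ be the densities of $\mathcal N(\pm h,1)$, and let $f_p=pf_++(1-p)f_-$. The second derivative of $p\mapsto\int f_p\log f_p$ is

$$\int\frac{(f_+-f_-)^2}{f_p}=\frac{1-\int f_+f_-/f_p}{p(1-p)}\le\frac{1-(\int\sqrt{f_+f_-})^2}{p(1-p)}=\frac{1-e^{-h^2}}{p(1-p)}.$$

Integrating twice gives $\mathrm{KL}(f_p\|f_{p'})\le h^2\,\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))$.

Let $O$ consist of $W$ and all entries other than $(i,a)$, each in either its Gaussian or its erased form. Apply the last inequality to the conditional laws of $\epsilon_{ia}$ given $(J,O)$ and given $O$. This yields

$$I(J;X'_{ia}\mid O)\le h^2I(J;\epsilon_{ia}\mid O)=I(J;E_{ia}\mid O).$$

Replacing the entries one at a time proves (5).

Mutual information with a uniform bit tends to zero exactly when the total variation distance between the two conditional laws does. It therefore suffices to treat the data $(W,E)$.

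**Step 3: The revealed graph.** The revealed positions form a bipartite random graph on $n$ rows and $d$ columns, with edge probability $h^2$. It is independent of $J$, $W$ and the signs. Its expected number of cycles is at most $\sum_{j\ge2}(ndh^4)^j\to0$.

Give each row from objective $k$ the cost $\delta_k$. Suppose that a component has cost above one. Add its rows one at a time, each sharing a column with an earlier row, until the cost first exceeds one. This produces a subtree with $m\le1+1/\min_k\delta_k$ rows of total cost $w>1$, and with $j\le m-1$ columns.

There are finitely many possible colored shapes. The expected number of copies of each is at most

$$d^{\,m-w+o(1)}\cdot d^{\,j}\cdot(b^2/d)^{m+j-1}=d^{\,1-w+o(1)}\to0.$$

So with probability tending to one, the graph is a forest whose components have cost at most one. Fix such a forest.

**Step 4: The revealed signs.** If a column has only one revealed entry, that sign is uniform and independent of all other observations, by the symmetry of $U_a$. Discard these columns. Each remaining component has a bounded number of edges. Given $W$, different components are independent.

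For a subset $F$ of the edges of one component,

$$\mathbb E\Big[\prod_F\epsilon_{ia}\,\Big|\,W\Big]=b^{-|F|}\,\mathbb E\Big[\prod_F\bar S_{ia}\,\Big|\,W\Big].$$

By Cauchy–Schwarz, replacing $\bar S$ by $S$ on the right changes it by $o(1/n)$ in $L^1$.

Now integrate out $U$ by Wick's formula. The result is a sum over ways to pair the edges of $F$ at each column, and each term is a product of inner products $\langle Z_i,Z_{i'}\rangle$. The pairs $ii'$ form a forest on the rows, because a cycle or repeated pair would give a closed trail in the bipartite graph. Each tree of this forest has cost at most one. By assumption, each term therefore has the same conditional expectation under both hypotheses.

Thus all Fourier coefficients of the two conditional laws of the signs in a component differ by $o(1/n)$ in $L^1$. There are boundedly many coefficients, so the expected total variation distance is $o(1/n)$. Summing over at most $n$ components completes the proof. $\square$

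### A.3 Proof of Theorem 1

Write $\Delta=\Delta_\Phi(\boldsymbol\delta)$. Define $\Delta^\zeta$ in the same way, but allow the visible moments to differ by at most $\zeta$. We use the following lemma and prove it afterwards.

**Lemma A.1.** *$\Delta^\zeta\to\Delta$ as $\zeta\downarrow0$.*

**Upper bound.** By Proposition 1, the set in Stage 2 contains $\mathbf P$ with probability tending to one, uniformly over $\mathcal P_d$. On this event, the error is at most $\frac12\Delta^{2/\log d}$. Otherwise it is bounded. Lemma A.1 gives the claim.

**Lower bound.** Fix $\mathbf P,\mathbf Q$ with equal visible moments, and embed both in one space $\mathbb R^r$. Single vertices are visible, so their label laws agree. By genericity, every tree of cost at most one is visible. Theorem 2 therefore applies with $W=Y$.

Fix a small $\eta>0$. Draw $(Z,Y)$ from either problem and set

$$X=(1-\eta)\big(UZ/\sqrt d+\tfrac12\eta B\,G\big).$$

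With probability tending to one, all singular values of $U/\sqrt d$ are within $\eta/2$ of one. Condition $U$ on this event, which changes the law of the data by $o(1)$.

Given $U$, the resulting problem satisfies (1). It is within $O(\eta)$ in $\rho$ of an isometric copy of the original problem. So its functional is within some $\omega(\eta)$ of the original one, where $\omega(\eta)\to0$ as $\eta\to0$.

The two laws of the data merge in total variation. By the triangle inequality,

$$\liminf_d\mathfrak M_d(\Phi)\ge\tfrac12\|\Phi(\mathbf P)-\Phi(\mathbf Q)\|_\infty-\omega(\eta).$$

Let $\eta\to0$ and take the supremum over $\mathbf P,\mathbf Q$. $\square$

**Proof of Lemma A.1.** We repair small differences in moments by adding mixture components of small mass.

Let $t(\mathbf P)$ be the vector of moments of the visible trees with at least two vertices. Let $\mathcal E$ be the linear span of all these vectors. Choose $\mathbf P_1,\dots,\mathbf P_l$ whose vectors span $\mathcal E$, and let $m$ bound the size of a visible tree.

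Suppose we mix problems that lie in mutually orthogonal subspaces. Since trees are connected, their contributions to $t_T$ add. A component $\mathbf R$ with mass $\pi$ and covariates scaled by $x\in(0,1]$ contributes

$$\pi^{|T|}x^{2(|T|-1)}\,t_T(\mathbf R).$$

Mixtures preserve (1). Each contribution vector lies in $\mathcal E$, as one sees by placing the remaining mass at $X=0$.

Fix $\eta\in(0,1/2)$. Take $m$ copies of each $\mathbf P_j$, each with mass $\eta/(lm)$ and its own scale in $(0,1)$. Their total contribution is a polynomial map from the scales to $\mathcal E$.

At distinct scales, a Vandermonde argument shows that the partial derivatives span the part of each $t(\mathbf P_j)$ belonging to each tree size. So the differential is onto $\mathcal E$. The image therefore has an interior point, and the differences of its points contain a neighborhood of zero in $\mathcal E$.

Now let the visible moments of $\mathbf P$ and $\mathbf Q$ differ by at most $\zeta$. Give each problem mass $1-2\eta$. If $\zeta$ is small enough in terms of $\eta$, we can add the components above, with suitable scales on each side, so that the vectors $t$ agree exactly. Place the remaining mass $\eta$ at $X=0$, and choose its labels so that the label laws also agree.

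The repaired problems are within $O(\eta)$ of the originals in $\rho$. Uniform continuity completes the proof. $\square$

### A.4 Proof of Proposition 2

If $H$ is stable, induction in (3) shows that every $g_T$ lies in $H$.

Conversely, let $u\perp H^\circ$. By (3), $\langle X,u\rangle$ is orthogonal in $L^2(P^k)$ to every product of a label indicator and a polynomial in $\Pi_{H^\circ}X$. Polynomials are dense in $L^2$ of a sub-Gaussian law. So $H^\circ$ is stable.

The recursion (3) also shows that $\mathbf P$ and $\mathbf P^\circ$ have the same tree vectors and tree moments. Hence isometric cores imply equal moments.

Now suppose that $\mathbf P$ and $\mathbf Q$ have equal tree moments. The inner product $\langle g_T,g_{T'}\rangle$ is the moment of the tree formed by joining the two roots. So $g_T(\mathbf P)\mapsto g_T(\mathbf Q)$ extends to an isometry between the two spans. The joint moments of the label indicators and the variables $\langle X,g_T\rangle$ are tree moments too. Sub-Gaussian laws are determined by their moments, so this isometry maps one core to the other. $\square$

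### A.5 Proof of Theorem 3

Write $\Phi=\Phi_{\rm front}$.

**Part 1.** Let $n=\sum_kN_k=o(d)$. Adding samples if necessary, assume $n\to\infty$. Fix $\mathbf P$. Split its covariate into the core part $Z^\circ$ and the orthogonal part $Z$, and set $W=(Z^\circ,Y)$. Then $\mathbb E_k[Z\mid W]=0$.

Put $D=d-\dim H^\circ$. With $U$ and $G$ Gaussian as before, compare the observations

$$(W,\ UZ/\sqrt D+\sigma_0G)\qquad\text{and}\qquad(W,\ \sigma_0G).$$

Take $\sigma_0=\eta B/2$ and scale the covariates by $1-\eta$, as in Appendix A.3. The two experiments then approximate $\mathbf P$ and $\mathbf P^\circ$ within $\mathcal P_d$. It remains to show that they merge in total variation.

Choose $C$ so that the event $\mathcal A=\{\sum_i\|Z_i\|_2^2\le Cn\}$ has probability tending to one. Let $\Lambda$ be the likelihood ratio of the first experiment to the second, with the indicator of $\mathcal A$ inserted in the average over $Z$. Under the second experiment, $\mathbb E\Lambda\to1$.

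Let $Z'$ be a conditionally independent copy of $Z$ given $W$, with corresponding event $\mathcal A'$. Put $M=\sigma_0^{-2}\sum_iZ_iZ_i'^\top$. On $\mathcal A\cap\mathcal A'$ we have $\|M\|_F=O(n)=o(D)$. Gaussian integration gives

$$\mathbb E\Lambda^2=\mathbb E\Big[\mathbf 1_{\mathcal A\cap\mathcal A'}\det\big(I-M^\top M/D^2\big)^{-D/2}\Big]\le\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal A'}\,e^{\|M\|_F^2/D}\big].$$

The matrix $M$ has fixed size. Its entries are sums of $n$ independent centered sub-exponential variables. Bernstein's inequality and the bound $\|M\|_F=O(n)$ give

$$\Pr(\|M\|_F>x,\ \mathcal A\cap\mathcal A')\le C'e^{-cx^2/n}\quad\text{for all }x>0.$$

Hence $\mathbb E\Lambda^2\le1+O(n/D)$. So $\Lambda\to1$ in $L^2$, and the total variation distance tends to zero. Letting $\eta\to0$ and taking the supremum over $\mathbf P$ proves Part 1.

**Part 2.** Let $\mathbf P_m,\mathbf Q_m$ have equal moments for all trees with at most $m$ vertices, and let $v_m\in[0,R]^K$. It suffices to prove that every such sequence satisfies

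$$\limsup_m\big[\Phi(\mathbf Q_m)(v_m)-\Phi(\mathbf P_m)(v_m)\big]\le\Gamma.\tag{6}$$

Part 2 then follows from Theorem 1, with all $\delta_k$ equal to a small irrational number $c$.

We use that projecting the covariates can only increase $\Phi$, since it restricts the available models.

Pass to a subsequence attaining the limit superior. Choose models within $1/m$ of the infimum defining $\Phi(\mathbf P_m)(v_m)$, with links $\varphi_m$ and directions $\vartheta_{m,j}$. By (1), each $g_T(\mathbf P_m)$ is bounded uniformly in $m$. Along a further subsequence, all inner products among the vectors $g_T(\mathbf P_m)$ and $\vartheta_{m,j}$ converge. For each $k$, so do the finite-dimensional joint laws and moments of $Y$ and the projections of $X$ on these vectors.

Realize the limiting inner products by vectors $g_T,\vartheta_j$ that span a Hilbert space. For each $k$, the limiting variables extend to a linear process $u\mapsto X(u)$ satisfying (1). The identity

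$$\langle u,g_T\rangle=\mathbb E_k\Big[\mathbf 1\{Y=y\}X(u)\prod_iX(g_{T_i})\Big]\tag{7}$$

passes to the limit.

Let $H_l$ be the span of the first $l$ tree vectors in some enumeration. Let $\vartheta_j^\perp$ be the part of $\vartheta_j$ orthogonal to all tree vectors. Define two problems in $\mathcal P$:

- $\mathbf S_l$ is the restriction of the process to $H_l$;
- $\mathbf R_l$ is its restriction to $H_l\oplus\operatorname{span}_j\vartheta_j^\perp$.

By (7) and density of polynomials, $H_l$ is stable for $\mathbf R_l$. So the two problems have the same core, and pointwise

$$\Phi(\mathbf S_l)\le\Phi(\mathbf S_l^\circ)=\Phi(\mathbf R_l^\circ)\le\Phi(\mathbf R_l)+\Gamma.\tag{8}$$

Choose a basis of $H_l$ among the tree vectors, and project $\mathbf Q_m$ onto the span of its corresponding tree vectors. Their inner products and joint moments are tree moments, so they have the same limits as for $\mathbf P_m$. By the method of moments, this projection converges to $\mathbf S_l$ in $\rho$, up to isometry. Thus

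$$\Phi(\mathbf Q_m)\le\Phi(\mathbf S_l)+o(1)\quad\text{as }m\to\infty.\tag{9}$$

Finally, in $\mathbf R_l$ use the link $\varphi_m$ with the directions $\Pi_{H_l}\vartheta_j+\vartheta_j^\perp$. These have norm at most one and tend to $\vartheta_j$ as $l\to\infty$. The losses are uniformly Lipschitz, so

$$\Phi(\mathbf R_l)(v_m)\le\Phi(\mathbf P_m)(v_m)+\varepsilon_l+o(1),\qquad\varepsilon_l\to0.\tag{10}$$

Combining (8)–(10) and letting $l\to\infty$ proves (6). $\square$

### A.6 Proof of Theorem 4

The *cost* of a matrix word $A_{k_1}\cdots A_{k_j}$ is $\delta_{k_1}+\dots+\delta_{k_j}$. Put $\alpha=\tau\delta_1$. By (4),

$$1/\gamma\le\cosh\alpha\le1/(\gamma\lambda_1).\tag{11}$$

So $\alpha$ is bounded above and away from zero in terms of $\gamma$ and $\lambda_1$.

**Upper bound.** We need a version of Chebyshev approximation for non-commuting matrices with unequal costs. We prove it after the theorem.

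**Lemma A.2.** *For each $h>0$ there is a real linear combination $p$ of words of cost less than $h$ with the following property. For all real symmetric $A_1,\dots,A_K$ of norm at most one, and $\Sigma=I-\gamma\sum_k\lambda_kA_k$,*

$$\big|x^\top(\Sigma^{-1}-p(A_1,\dots,A_K))x\big|\le\frac{x^\top\Sigma^{-1}x}{\cosh(\tau h)}\qquad\text{for all real }x.$$

The Lasso, projected onto the unit ball, estimates each $\beta_k$ consistently in $\ell_2$, uniformly over the model (Wainwright, 2019, Theorems 7.13 and 7.16). It uses only the labeled data, and $V_{\boldsymbol\lambda}$ is Lipschitz in the $\beta_k$. We may therefore treat the $\beta_k$ as known.

Write $\Sigma_k=I-\gamma A_k$ and $\mu=\sum_k\lambda_k\Sigma_k\beta_k$. Then

$$V_{\boldsymbol\lambda}=\sigma^2+\sum_k\lambda_k\beta_k^\top\Sigma_k\beta_k-\mu^\top\Sigma^{-1}\mu,\qquad0\le\mu^\top\Sigma^{-1}\mu\le2.$$

Suppose $\delta_1<1/2$. Replace $\Sigma^{-1}$ by the polynomial of Lemma A.2 with $h=1-2\delta_1$. This changes the value by at most $2/\cosh(\tau h)\le4e^{2\alpha}e^{-\tau}$.

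Apart from $\sigma^2$, what remains is a fixed linear combination of terms $\beta_k^\top\Sigma_k\cdots\Sigma_{k'}\beta_{k'}$ whose words cost less than one. These are path moments, and Proposition 1 estimates them consistently from the unlabeled data. Clipping the result to $[\sigma^2,\sigma^2+2]$ gives limiting risk at most $4e^{2\alpha}e^{-\tau}$.

If $\delta_1\ge1/2$, the constant estimate $\sigma^2$ already meets this bound.

**Lower bound.** We build two tuples of covariance matrices from random walks that are killed at different distances.

*The walks.* Take a large integer $L$. Put $j_k=\lfloor L\delta_k\rfloor$, $j=j_1$ and $M=j+\lceil L/2\rceil$, and fix $M'>M$.

For $m\in\{M,M'\}$, let $A_k^m$ be the $M'\times M'$ matrix whose entry $(x,y)$ is $1/2$ if $x,y\le m$ and $|x-y|=j_k$, and zero otherwise. Its norm is less than one. Let $a$ be the unit vector proportional to the indicator of $\{1,\dots,j\}$.

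A word of cost at most one describes walks of total length at most $L$. Such a walk cannot start and end in $\{1,\dots,j\}$ and also pass beyond $M$. Hence

$$a^\top A^m_{k_1}\cdots A^m_{k_i}a\ \text{ is the same for both }m\text{ whenever the word costs at most one.}\tag{12}$$

*The covariances.* Let $c_1=\gamma/2$ and $c_k=0$ for $k\ge2$. Define

$$\Sigma_k^m=\begin{pmatrix}1&c_ka^\top\\c_ka&I-\gamma A_k^m\end{pmatrix},\qquad\beta_1=e_1,\qquad\beta_k=-e_1\ \ (k\ge2).$$

The matrix $A_1^m$ splits into $j$ paths, and $a$ is supported on one endpoint of each. For a path with $i$ vertices, the endpoint entry of $(I\pm A_1^m)^{-1}$ is $2i/(i+1)$. So $a^\top(I\pm A_1^m)^{-1}a<2$. By Schur complements, all eigenvalues of every $\Sigma_k^m$ lie strictly between $1-\gamma$ and $1+\gamma$.

*Indistinguishability.* Let $\sigma_0^2=1-\gamma$. Let $(W,Z)$ be centered Gaussian with covariance $\Sigma_k^m-\operatorname{diag}(0,\sigma_0^2I)$. Given $W$, the vector $Z$ has mean $c_kWa$ and covariance

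$$C_k=\gamma(I-A_k^m)-c_k^2aa^\top.$$

Apply Wick's formula at each vertex of a tree. Each incident edge either receives the mean or is paired with another edge through $C_k$. This partitions the edges into paths. Up to factors $c_kW_v$, each path contributes $a^\top C_{k_1}\cdots C_{k_i}a$, for a word whose cost is at most that of the tree. By (12), the conditional tree moments of cost at most one agree for the two values of $m$.

Use the covariates $X=(W,\ UZ/\sqrt{d-1}+\sigma_0G)\in\mathbb R^d$. Theorem 2, with sample sizes $n_k+N_k$, shows that the two values of $m$ are asymptotically indistinguishable. The labels are $\pm W$ plus independent noise, so they add no information.

Given $U$, the covariates are Gaussian with covariance

$$\sigma_0^2I+\widetilde U(\Sigma_k^m-\sigma_0^2I)\widetilde U^\top,\qquad\widetilde U=\operatorname{diag}\big(1,\ U/\sqrt{d-1}\big).$$

Since $\widetilde U^\top\widetilde U\to I$ in probability, the problem belongs to Example 2 with probability tending to one. Its value converges in probability to the value $V^m$ of the tuple $(\Sigma_k^m)_k$. Therefore

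$$\liminf_d\mathfrak M_{d,\boldsymbol\lambda}\ge\tfrac12|V^M-V^{M'}|.\tag{13}$$

*Separation.* Let $g_m=a^\top(I-\gamma\sum_k\lambda_kA_k^m)^{-1}a$. Minimizing first over all coordinates except the first gives

$$V^m=\sigma^2+\frac{4p_m(1-\lambda_1)}{p_m+1-\lambda_1},\qquad p_m=\lambda_1-\lambda_1^2c_1^2g_m\in(0,\lambda_1].$$

The derivative in $p_m$ is at least $4(1-\lambda_1)^2$. Hence

$$|V^M-V^{M'}|\ge\gamma^2\lambda_1^2(1-\lambda_1)^2\,|g_{M'}-g_M|.\tag{14}$$

Take $M'=M+j$. Let $S_t$ be the walk that takes each of the steps $\pm j_k$ with probability $\lambda_k/2$, and let $\nu$ be its exit time from $\{1,\dots,M\}$. For $M<y\le M'$, put

$$\pi(y)=\sum_{x\le j}a_x\,\mathbb E_x\big[\gamma^\nu\mathbf 1\{S_\nu=y\}\big].$$

The Neumann series expresses $g_{M'}-g_M$ as a sum of non-negative weights over walks that pass beyond $M$. Keep only those that spend exactly one time step there. Reversing their second halves gives

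$$g_{M'}-g_M\ge\sum_y\pi(y)^2\ge\frac1j\Big(\sum_y\pi(y)\Big)^2.$$

Let $\psi>0$ solve $\gamma\sum_k\lambda_k\cosh(\psi j_k)=1$. Then $\gamma^t\sinh(\psi S_t)$ is a martingale, and it is non-positive at an exit to the left. Optional stopping yields

$$\mathbb E_x\big[\gamma^\nu\mathbf 1\{S_\nu>M\}\big]\ge\frac{\sinh(\psi x)}{\sinh(\psi M')}\ge2\psi x\,e^{-\psi M'}.$$

It follows that $g_{M'}-g_M\ge(\psi j)^2e^{-2\psi M'}$. As $L\to\infty$, we have $\psi L\to\tau$ and $\psi j\to\alpha$. So this bound tends to $\alpha^2e^{-4\alpha}e^{-\tau}$. Together with (11), (13) and (14), this proves the lower bound. $\square$

**Proof of Lemma A.2.** Put $b_k=\gamma\lambda_k\sinh(\tau\delta_k)$. For $z$ in the open unit polydisk of $\mathbb C^K$, define

$$M(z)=\sum_kb_k\,\frac{(1+z_k^2)I-2z_kA_k}{1-z_k^2}.$$

By (4), $M(z)=\Sigma$ at the point $z_k=e^{-\tau\delta_k}$. For $y\in[-1,1]$ and $|\zeta|<1$,

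$$\frac{1+\zeta^2-2\zeta y}{1-\zeta^2}=\frac{1+y}2\cdot\frac{1-\zeta}{1+\zeta}+\frac{1-y}2\cdot\frac{1+\zeta}{1-\zeta}$$

has positive real part. So $M(z)$ has positive definite Hermitian part. Its inverse $F(z)=\sum_{\mathbf n}F_{\mathbf n}z^{\mathbf n}$ is therefore analytic on the polydisk and also has positive definite Hermitian part.

The matrix $M(0)$ is a multiple of $I$, and each occurrence of $A_k$ carries a factor $z_k$. Hence $F_{\mathbf n}$ is a real linear combination of words of cost at most $t_{\mathbf n}=\sum_kn_k\delta_k$. Its coefficients do not depend on the $A_k$.

Let $P(\omega)=\tau/(\pi(\tau^2+\omega^2))$, so that $\int\cos(\omega t)P(\omega)\,d\omega=e^{-\tau|t|}$. Define

$$r(t)=\frac1{\cosh(\tau h)}\int\cos(\omega t)\cos(\omega h)P(\omega)\,d\omega=\frac{e^{-\tau|t-h|}+e^{-\tau|t+h|}}{2\cosh(\tau h)}.$$

Then $r(t)=e^{-\tau t}$ for $t\ge h$. So

$$p=\sum_{\mathbf n}\big(e^{-\tau t_{\mathbf n}}-r(t_{\mathbf n})\big)F_{\mathbf n}$$

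is a finite combination of words of cost less than $h$. With $f_{\mathbf n}=x^\top F_{\mathbf n}x$, we have $x^\top(\Sigma^{-1}-p)x=\sum_{\mathbf n}r(t_{\mathbf n})f_{\mathbf n}$.

For $\varepsilon>0$, evaluate $x^\top F(z)x$ at $z_k=e^{-(\varepsilon+i\omega)\delta_k}$. Its real part is

$$\phi_\varepsilon(\omega)=\sum_{\mathbf n}f_{\mathbf n}e^{-\varepsilon t_{\mathbf n}}\cos(\omega t_{\mathbf n})\ge0,$$

and the series converges absolutely. Consequently,

$$\cosh(\tau h)\Big|\sum_{\mathbf n}r(t_{\mathbf n})e^{-\varepsilon t_{\mathbf n}}f_{\mathbf n}\Big|=\Big|\int\phi_\varepsilon(\omega)\cos(\omega h)P(\omega)\,d\omega\Big|\le\int\phi_\varepsilon P=\sum_{\mathbf n}e^{-(\tau+\varepsilon)t_{\mathbf n}}f_{\mathbf n}.$$

The series for $F$ converges absolutely at $z_k=e^{-\tau\delta_k}$, so we may let $\varepsilon\downarrow0$ on both sides. The right side tends to $x^\top\Sigma^{-1}x$, which proves the lemma. $\square$
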